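# Exact 0-1 Representations of Budget Uncertainty Sets for Two-Stage Robust Network Flow

Claude

*Autonomous unpublished manuscript*

In this paper, we study when a polyhedral uncertainty set is exactly an affine image of a small 0-1 polytope. Such a representation permits a fast separation method in two-stage robust optimization. Simchi-Levi, Wang and Wei (2019) left open whether their test sets have one. We show that they do, with $6n$ binary variables for $n$ uncertain parameters, and we determine how far this extends.

For sets defined by $k\le n$ budget constraints with integer weights between $0$ and $M$, let $R=\min\{n/k,\,M\sqrt k\}$. Up to a factor $n\log(2nM)$, the worst-case number of binary variables is $(\Theta(R))^k$ when $M\le 2^{\sqrt k}$, and $R^{(1+o(1))k}$ as $R\to\infty$ for all $M$. With 0-1 weights and unit right-hand sides, a representation with polynomially many inequalities is guaranteed if and only if $k=O(\log n/\log\log n)$.

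Finally, we give inventory-transportation instances, with large integer costs, whose separation problem has a polynomial-size mixed integer formulation. Every exact pure binary formulation of it, with objective affine in the first-stage decision, needs exponentially many variables.

*Key words:* robust optimization, network flows, budget uncertainty, 0-1 polytopes, extended formulations

## 1. Introduction

A firm that positions inventory before it sees demand must decide which demand patterns to protect against. A common choice is to let each demand vary in an interval and to impose budgets on the total deviation, for example by region, product family or week. The firm then minimizes its cost against the worst pattern that respects all the budgets.

Exact algorithms for this model repeatedly search for the worst pattern. This *separation problem* is bilinear in the uncertain parameters and the dual variables of the second stage. It becomes a mixed integer linear program (MILP) once either group of variables is written in binary. Ayoub and Poss (2016) do this on the uncertainty side. Their method is fast, but it needs a 0-1 uncertainty set. Simchi-Levi et al. (2019) do it on the dual side, which network flow structure makes possible for every polytope.

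Simchi-Levi et al. (2019, §4.1) test their method on sets with two fractional budgets, and they remark that no compact 0-1 representation of these sets is known. Behind this remark lies a question about the scope of their contribution. If every budget set had a compact 0-1 representation, a change of variables would reduce all these models to the 0-1 case. This motivates us to determine when such a representation exists.

**Literature Review.** Budget sets go back to Bertsimas and Sim (2004). Bandi and Bertsimas (2012) derive budgets from limit theorems, and El Housni and Goyal (2021) study affine policies for intersections of budget sets. Thiele et al. (2010) and Ayoub and Poss (2016) use binary descriptions of the extreme points for separation. Zeng and Zhao (2013) treat general polytopes through optimality conditions.

*Extended Formulations:* Lower bounds on general extended formulations, such as those of Fiorini et al. (2015), do not apply here, because a budget set has at most $2n+k$ facets. Closest in spirit are lower bounds for restricted extensions, namely flow polytopes (Fiorini and Pashkovich 2015) and simple polytopes (Kaibel and Walter 2015). We allow every 0-1 polytope and every real affine map. We know of no earlier superpolynomial bound in this model for a polytope with polynomially many facets.

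*Arithmetic of Integer Matrices:* Chung et al. (1988) showed that linear programs with 0-1 data can have optimal values with any rational fractional part. Håstad (1994) and Alon and Vu (1997) constructed extremely ill-conditioned sign and 0-1 matrices. Shah (2022) realized an interval of $\Omega(2^k/k)$ integers as determinants of 0-1 matrices of order $k$ by varying one row. We use both ill-conditioning and the idea of varying one row. However, one large denominator is cheap to encode. We need very many different prime denominators within a single small polytope.

**Main Contribution.** Theorem 1 gives upper and lower bounds on the number of binary variables in an exact representation, as a function of the dimension, the number of budgets and the largest integer weight. For instance, $k$ budgets with 0-1 weights on $\lceil k^{3/2}\rceil$ parameters can require $k^{k/2}2^{-O(k)}$ binary variables, and $k^{k/2}2^{O(k)}$ always suffice. Corollary 1 gives the resulting thresholds for compact representations.

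Theorem 2 answers the question of Simchi-Levi et al. (2019) positively for their test sets. Theorem 3 shows that, in general, the continuous variables in their MILP cannot be traded for polynomially many binary ones, provided the formulation stays exact and its objective stays affine in the first-stage decision.

**Notation.** Vectors and matrices are bold. We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for a unit vector, $\mathbf A_j$ for a column of $\mathbf A$, and $\mathbf v(\mathcal J)=\sum_{j\in\mathcal J}v_j$. Logarithms have base 2, and denominators are taken in lowest terms. An integer vector is *primitive* if its entries have greatest common divisor 1. The letters $c$ and $C$ denote positive absolute constants that may change between statements. We use Chebyshev's estimate: for some $c_0>0$ and all real $N\ge2$, the interval $(N/2,N]$ contains at least $c_0N/\log N$ primes.

## 2. The Model

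In the two-stage robust minimum cost flow problem, a first-stage decision $\mathbf x$ and a scenario $\boldsymbol\zeta\in\mathcal U$ affinely determine the supplies and capacities of a network. Let $\Pi(\mathbf x,\boldsymbol\zeta)$ be the minimum cost of a flow. The separation problem asks for
$$F(\mathbf x)=\max_{\boldsymbol\zeta\in\mathcal U}\Pi(\mathbf x,\boldsymbol\zeta).$$
Throughout §3 we consider the following uncertainty sets.

**Assumption 1.** *The set $\mathcal U$ is a budget set*
$$\mathcal U=\{\boldsymbol\zeta\in[0,1]^n:\mathbf A\boldsymbol\zeta\le\mathbf b\},\qquad \mathbf A\in\{0,\dots,M\}^{k\times n},\quad \mathbf b\in\mathbb R^k_+,$$
*where $n\ge k\ge1$ and $M\ge1$.*

We say that $\mathcal U$ has *unit budgets* if $M=1$ and $\mathbf b=\mathbf 1$. We put
$$R=\min\{n/k,\ M\sqrt k\},\qquad H=(M\sqrt k)^k.$$
By Hadamard's inequality, every minor of $\mathbf A$ has absolute value at most $H$.

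Since $\boldsymbol\zeta$ enters the network affinely, an affine image of a 0-1 polytope serves as well as a 0-1 polytope. We therefore formalize representations as follows.

**Definition 1.** A *0-1 representation* of a polytope $\mathcal U$ is a polytope $\mathcal Q$ with vertices in $\{0,1\}^D$, together with a real affine map $\pi$ such that $\pi(\mathcal Q)=\mathcal U$. The least possible $D$ is $\operatorname{bin}(\mathcal U)$. The least possible number of facets of $\mathcal Q$ is $\operatorname{size}(\mathcal U)$.

We make two observations. First, $\operatorname{bin}(\mathcal U)\le D$ if and only if some affine image of $\{0,1\}^D$ contains all vertices of $\mathcal U$. Second,
$$\operatorname{size}(\mathcal U)\ge\operatorname{bin}(\mathcal U).\tag{1}$$
Indeed, $\mathcal Q$ has at least $\dim\mathcal Q$ facets, and its projection onto a suitable set of $\dim\mathcal Q$ coordinates is an affinely isomorphic 0-1 polytope.

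## 3. Bounds on 0-1 Representations

In §3.1 we construct representations. In §3.2 we identify an arithmetic obstruction and exhibit it with large weights. In §3.3 we treat small weights, and in §3.4 we combine the bounds.

### 3.1. Upper Bounds

Our first construction encodes the fractional coordinates of a vertex through Cramer's rule.

**Proposition 1.** *Every budget set satisfies*
$$\operatorname{bin}(\mathcal U)\le n+Ck^2\log(2nM)\cdot\min\{nH,\ k(2en/k)^k\}.$$

*Proof.* Let $\mathbf v$ be a vertex and let $\mathcal F=\{j:0<v_j<1\}$. There is a set $\mathcal I$ of $|\mathcal F|$ tight budgets such that $\mathbf A_{\mathcal I,\mathcal F}$ is nonsingular. Put $q=|\det\mathbf A_{\mathcal I,\mathcal F}|$. For $j\in\mathcal F$, Cramer's rule gives
$$v_j=\frac1q\Big(m_0+\sum_{i=1}^km_ib_i\Big),\qquad m_i\in\mathbb Z,\quad |m_i|\le knMH.\tag{2}$$
Write each $m_i$ as a difference of two binary expansions. Then (2) is a linear function of a block of $O(k^2\log(2nM))$ binary variables. This function depends on $\mathbf v$ only through $q$.

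Create one block for each pair $(j,q)$ that occurs at some vertex. Let $\pi_j$ be the sum of the blocks belonging to $j$ and one further binary variable. Setting unused blocks to zero shows that every vertex is the image of a binary vector.

There are at most $nH$ pairs $(j,q)$. Counting the choices of $\mathcal I$ and $\mathcal F$ also bounds their number by
$$k\sum_h\binom kh\binom nh=k\binom{n+k}k\le k(2en/k)^k.\qquad\square$$

To control the number of facets we use dynamic programming, in the manner of Martin et al. (1990). The unit source-sink flows of an acyclic digraph form a 0-1 polytope with at most one facet per arc. If the arcs carry vector labels, a linear image of this polytope is the convex hull of the label sums of the source-sink paths. Arcs with no stated label have label $\mathbf 0$.

**Proposition 2.** *Every budget set satisfies $\operatorname{size}(\mathcal U)\le(2nM)^{Ck}$. With unit budgets, $\operatorname{size}(\mathcal U)\le nC^kk^{3k/2}$.*

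*Proof.* For the first claim, use nodes $(\mathcal F,j,\mathbf s)$, where $\mathcal F\subseteq[n]$, $|\mathcal F|\le k$, $0\le j\le n$ and $\mathbf s\in\{0,\dots,jM\}^k$. The arcs are as follows.

- The source is joined to each $(\mathcal F,0,\mathbf 0)$.
- The node $(\mathcal F,j-1,\mathbf s)$ is joined to $(\mathcal F,j,\mathbf s)$. If $j\notin\mathcal F$, it is also joined to $(\mathcal F,j,\mathbf s+\mathbf A_j)$, with label $\mathbf e_j$.
- The node $(\mathcal F,n,\mathbf s)$ has one arc to the sink for each vertex of $\{\boldsymbol\eta\in[0,1]^{\mathcal F}:\mathbf A_{\mathcal F}\boldsymbol\eta\le\mathbf b-\mathbf s\}$. The label is that vertex, extended by zeros. There are at most $2^{3k}$ such arcs.

Every path gives a point of $\mathcal U$. Every vertex of $\mathcal U$ arises by taking $\mathcal F$ to be its set of fractional coordinates. Counting arcs proves the claim.

For unit budgets, a zero column contributes only a Cartesian factor $[0,1]$, so assume there is none. The upper bounds on $\boldsymbol\zeta$ are then redundant. Let $\bar{\mathbf A}=[\mathbf A\ \mathbf I]$. After adding slacks, each vertex has the form $\mathbf y/q$, where $q\le H$ is a positive integer, $\bar{\mathbf A}\mathbf y=q\mathbf 1$, and $\mathbf y$ is a nonnegative integer vector with at most $k$ nonzero entries.

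Let $T=\lfloor\log H\rfloor+1$, and let $q_t$ be bit $t$ of $q$. Use nodes $(q,t,\boldsymbol\rho)$ with $q\le H$, $0\le t\le T$ and $\boldsymbol\rho\in\{0,\dots,2k+1\}^k$. Join the source to each $(q,T,\mathbf 0)$, and each $(q,0,\mathbf 0)$ to the sink. Whenever both ends exist, include the arcs
$$(q,t,\boldsymbol\rho)\to(q,t,\boldsymbol\rho-\bar{\mathbf A}_j)\ \text{ with label }2^t\mathbf e_j/q,\qquad (q,t,\boldsymbol\rho)\to(q,t-1,2\boldsymbol\rho+q_{t-1}\mathbf 1).$$
A path that reaches $(q,t,\boldsymbol\rho)$ with label sum $\hat{\mathbf y}/q$ satisfies $\bar{\mathbf A}\hat{\mathbf y}=2^t(\lfloor q/2^t\rfloor\mathbf 1-\boldsymbol\rho)$. Hence every complete path gives a feasible point.

Conversely, given a vertex $\mathbf y/q$, use at level $t$ the columns $j$ for which bit $t$ of $y_j$ is 1. The state at the end of that level is $\lfloor q/2^t\rfloor\mathbf 1-\bar{\mathbf A}\lfloor\mathbf y/2^t\rfloor$. It lies in $[0,k]^k$, because $\mathbf y$ has at most $k$ nonzero entries. All intermediate states therefore lie in $[0,2k+1]^k$, and the path exists. The graph has $O(HT(2k+2)^kn)$ arcs. $\square$

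### 3.2. Prime Denominators

On the vertices of $\mathcal Q$, an affine function takes values that are subset sums of $D+1$ fixed real numbers. We show that a short list of numbers cannot produce many prime denominators.

**Definition 2.** Let $\mathcal P$ be a nonempty set of primes contained in some interval $(N/2,N]$. The system $(\mathbf A,\mathbf b)$ *carries* $\mathcal P$ if there are a coordinate set $\mathcal J$, a positive integer $\Lambda$, and points $\mathbf v^p\in[0,1]^n$ for $p\in\mathcal P$, such that:

1. $\mathbf v^p$ is the only solution of $\mathbf A\boldsymbol\zeta=\mathbf b$ that vanishes outside the support of $\mathbf v^p$;
2. $\Lambda\,\mathbf v^p(\mathcal J)$ is rational with denominator $p$.

This property survives repeating rows or columns. It also survives overwriting zero columns, since these lie in no support. We may therefore pad a system to any larger $n$ and $k$, and assume that it has no zero column.

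The next proof adapts the counting argument used for dissociated sets; see Lev and Yuster (2011).

**Proposition 3.** *Let $\mathcal P$ be a nonempty set of primes in $(N/2,N]$.*

*1) If for each $p\in\mathcal P$ some subset sum of $\xi_1,\dots,\xi_D\in\mathbb R$ is rational with denominator $p$, then $D\ge|\mathcal P|/4$.*

*2) If $(\mathbf A,\mathbf b)$ carries $\mathcal P$, then $\operatorname{bin}(\mathcal U)\ge|\mathcal P|/8$.*

*Proof.* Let $\sigma_p$ be a subset sum with denominator $p$. Consider the numbers $\sum_pa_p\sigma_p$ with integers $0\le a_p<p$. They are distinct: if two coincide, multiplying their difference by the product of all the primes other than $p$ shows that their coefficients $a_p$ agree modulo $p$.

Each of these numbers equals $\sum_im_i\xi_i$ for integers $0\le m_i\le\sum_p(p-1)$. This leaves at most $N^2$ choices for each $m_i$. Since $p^2\ge2p>N$, we get
$$N^{|\mathcal P|/2}\le\prod_{p\in\mathcal P}p\le N^{2D},$$
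which proves 1).

For 2), each $\mathbf v^p$ is the only point of a face of $\mathcal U$, so it is a vertex. Apply 1) to the $D+1$ coefficients of the affine function $\mathbf z\mapsto\Lambda\sum_{j\in\mathcal J}\pi_j(\mathbf z)$. This gives $D+1\ge|\mathcal P|/4$. Also $D\ge1$, because $\mathcal U$ contains both $\mathbf 0$ and $\mathbf v^p\ne\mathbf 0$. $\square$

With large weights, the choice of a support can spell out the digits of a prime.

**Proposition 4.** *For $k\ge1$ and integer $L\ge3$, there is a system with $k$ budgets, $kL$ coordinates and weights in $\{0,\dots,L\}$ that carries at least $cL^k/(k\log L)$ primes.*

*Proof.* Use coordinates $\zeta_{i,a}$ for $i\in[k]$ and $0\le a<L$. Write $s_i=\sum_a\zeta_{i,a}$. The budgets are
$$Ls_i+s_{i+1}\le L^{i+1-k}\quad(1\le i<k),\qquad\sum_{i,a}a\,\zeta_{i,a}\le1.\tag{3}$$
Put $N=(L-1)L^{k-1}$, and let $p\in(N/2,N]$ be prime. Then $p>L^{k-1}$.

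The $L^k$ numbers $\sum_i(-1)^{k-i}d_iL^{i-1}$ with digits $0\le d_i<L$ are distinct. The largest and smallest differ by $L^k-1$. Hence they fill an interval of integers, and this interval contains $0$ and $N$. Choose digits that represent $p$. Write $p=S^+-S^-$, where $S^+$ collects the terms with $k-i$ even. Then $0\le S^-<L^{k-1}$.

Set $\zeta_{i,a}=0$ for $a\ne d_i$, and impose equality in (3). The first $k-1$ equations say that, for some $\mu$,
$$s_i=\begin{cases}\mu L^{i-k}&\text{if $k-i$ is even},\\(1-\mu)L^{i-k}&\text{if $k-i$ is odd}.\end{cases}$$
The last equation becomes $\mu S^++(1-\mu)S^-=L^{k-1}$. Its unique solution is $\mu=(L^{k-1}-S^-)/p\in(0,1)$. Thus all coordinates lie in $[0,1]$, and $s_k=\mu$ has denominator $p$.

Take $\Lambda=1$ and $\mathcal J=\{(k,a):0\le a<L\}$. Chebyshev's estimate gives the number of primes. $\square$

### 3.3. Budgets with Small Weights

Proposition 4 gains a factor of at most $M$ per budget, and it says nothing when $M=1$. Reaching $M\sqrt k$ requires two more tools. The first rewrites one equation using only 0-1 coefficients.

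**Lemma 1.** *Let $\ell\ge2$, and let $\mathbf d$ be an integer vector with $\|\mathbf d\|_\infty\le2^{\ell-2}$. An equation $\mathbf d^T\mathbf y=\theta$ can be replaced by $3\ell-2$ equations with 0-1 coefficients, in $\mathbf y$ and $3\ell-3$ new variables, with the following properties.*

1. *One right-hand side is $\theta$ and the others are zero.*
2. *The solutions are exactly the extensions of solutions of $\mathbf d^T\mathbf y=\theta$, and each such $\mathbf y$ has one extension.*
3. *In a solution, each new variable has absolute value at most $\max\{|\theta|,\|\mathbf y\|_1\}$.*
4. *Within a square system, the replacement preserves the determinant up to sign.*

*Proof.* Expand $\mathbf d=\sum_{t=0}^{\ell-1}(-2)^t\mathbf d^t$ with binary vectors $\mathbf d^t$. This is possible because the $\ell$-digit numbers in base $-2$ fill an interval containing $\pm2^{\ell-2}$. Put $g_\ell=g'_\ell=0$. For $1\le t<\ell$, impose
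$$(\mathbf d^t)^T\mathbf y+g_{t+1}+g'_{t+1}+g_t=0,\qquad g_t+g''_t=0,\qquad g''_t+g'_t=0.\tag{4}$$
Replace the original equation by $(\mathbf d^0)^T\mathbf y+g_1+g_1'=\theta$.

Let $S_t=\sum_{u\ge t}(-2)^{u-t}(\mathbf d^u)^T\mathbf y$. The system (4) is unit triangular in the new variables, and its solution is $g_t=g_t'=-g_t''=-S_t$. Eliminating these variables turns the remaining equation into $S_0=\mathbf d^T\mathbf y=\theta$. This proves properties 1, 2 and 4. Property 3 follows by induction from $S_{t+1}=((\mathbf d^t)^T\mathbf y-S_t)/2$. $\square$

The second tool replaces the first $k-1$ rows of (3). It is proved in Appendix A. For $M=1$, primitive kernel vectors of this order of magnitude follow from Alon and Vu (1997).

**Proposition 5.** *For all sufficiently large $m$ and all integers $1\le M\le4^{\sqrt m}$, there is a matrix $\mathbf B\in\{0,\dots,M\}^{(m-1)\times m}$ whose signed maximal minors form a primitive vector $\mathbf w$ with*
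$$\|\mathbf w\|_2\ge(M\sqrt m/13)^m.$$
*In particular, $\mathbf w$ spans the kernel of $\mathbf B$.*

We can now build the main example.

**Proposition 6.** *Let $k$ be sufficiently large, $M\le2^{\sqrt k}$ and $R\ge3$. Some system satisfying Assumption 1 carries at least $(cR)^k$ primes. If $M=1$, it has unit budgets.*

*Proof.* Put
$$\ell=\lceil\log(2kM)\rceil+2,\qquad\Lambda=3\ell,\qquad m=k-6\ell,\qquad L=\lfloor R/3\rfloor.$$
Then $\ell=O(\sqrt k)$, $m\ge k/4$ and $L\ge R/6$. Take $\mathbf B$ and $\mathbf w$ from Proposition 5, and let $W=\|\mathbf w\|_1$. After negating $\mathbf w$ if necessary, fix $i^*$ with $w_{i^*}<0$.

*Step 1: each prime is represented by a short row.* Let $p\in(W,2W]$ be prime. Since $\mathbf w$ is primitive, some integer vector $\mathbf d'$ has $\mathbf w^T\mathbf d'=p$. The real vector $\bar{\mathbf d}=(p/W)\operatorname{sign}(\mathbf w)$ satisfies the same equation. Hence $\mathbf d'-\bar{\mathbf d}=\mathbf B^T\boldsymbol\lambda$ for some real $\boldsymbol\lambda$.

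Round the entries of $\boldsymbol\lambda$ to adjacent integers, independently and without bias, to get $\hat{\boldsymbol\lambda}$. Then
$$\mathbb E\|\mathbf B^T(\boldsymbol\lambda-\hat{\boldsymbol\lambda})\|_2^2\le m^2M^2/4.$$
For some outcome, the integer vector $\mathbf d^p=\mathbf d'-\mathbf B^T\hat{\boldsymbol\lambda}$ therefore satisfies
$$\mathbf w^T\mathbf d^p=p,\qquad\|\mathbf d^p\|_2\le2\sqrt m+mM/2\le mM.\tag{5}$$

*Step 2: many of these rows lie in one small box.* Partition $\mathbb Z^m$ into boxes $L\mathbf h+\{0,\dots,L-1\}^m$ with $\mathbf h\in\mathbb Z^m$. Put $t=2M\sqrt k/L$. By (5), a box containing some $\mathbf d^p$ has
$$\|\mathbf h\|_1\le m^{3/2}M/L+m\le mt.$$
The number of such boxes is at most $2^m\binom{\lfloor mt\rfloor+m}{m}\le(4et)^m$.

By Chebyshev's estimate and Proposition 5, the interval $(W,2W]$ contains at least $c_0k^{-2}(M\sqrt m/13)^m$ primes. Thus one box $\mathcal S_1\times\dots\times\mathcal S_m$ contains $\mathbf d^p$ for all $p$ in a set $\mathcal P$ with
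$$|\mathcal P|\ge c_0k^{-2}\Big(\frac{L\sqrt m}{104e\sqrt k}\Big)^m\ge c_0k^{-2}\Big(\frac R{3600}\Big)^m\ge(cR)^k.$$
The last step uses $R^{k-m}\le(M\sqrt k)^{6\ell}=2^{O(k)}$. All entries in the box have absolute value at most $mM+L\le2kM$.

*Step 3: one system contains all these rows.* Introduce a real variable $y_{i,a}$ for each $i\in[m]$ and $a\in\mathcal S_i$. Consider
$$\sum_{i,a}\mathbf B_i\,y_{i,a}=\mathbf 0,\qquad\sum_{i,a}a\,y_{i,a}=-1/\Lambda.$$
Apply Lemma 1 to the last equation. The result is a system $\mathbf G\mathbf y=-\mathbf e/\Lambda$, where $\mathbf e$ is a unit vector and $\mathbf y$ now includes the new variables. The matrix $\mathbf G$ has entries in $\{0,\dots,M\}$, with $m+3\ell-3$ rows and $mL+3\ell-3$ columns.

Fix $p\in\mathcal P$ and require $y_{i,a}=0$ for $a\ne d_i^p$. By (5), the system then has a unique solution $\mathbf y^p$, and
$$y^p_{i,d_i^p}=-\frac{w_i}{\Lambda p}.$$
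These entries have total absolute value less than $1/\Lambda$. By Lemma 1, each new variable has absolute value at most $1/\Lambda$. Hence $\|\mathbf y^p\|_1\le1$.

*Step 4: conversion to budgets.* Let $\mathbf E$ be the all-ones matrix of the same shape as $\mathbf G$. On the coordinates $\boldsymbol\zeta=(\mathbf y^+,\mathbf y^-,u,\tau_0,\dots,\tau_\Lambda)$, impose
$$\begin{aligned}\mathbf G\mathbf y^++(M\mathbf E-\mathbf G)\mathbf y^-+Mu\mathbf 1+\tau_0\mathbf e&\le M\mathbf 1,\\ u+\mathbf 1^T\mathbf y^-&\le1,\\ \textstyle\sum_{i\ne j}\tau_i&\le1\qquad(0\le j\le\Lambda).\end{aligned}\tag{6}$$
All weights lie in $\{0,\dots,M\}$, and for $M=1$ these are unit budgets. There are $k-1$ rows and at most $2mL+9\ell\le2n/3+k/3\le n$ columns. We pad to the required dimensions.

Equality throughout (6) is equivalent to
$$\tau_0=\dots=\tau_\Lambda=1/\Lambda,\qquad u=1-\mathbf 1^T\mathbf y^-,\qquad\mathbf G(\mathbf y^+-\mathbf y^-)=-\mathbf e/\Lambda.$$
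Let $\mathbf v^p$ be the solution in which $\mathbf y^+$ and $\mathbf y^-$ are the positive and negative parts of $\mathbf y^p$. By Step 3, it lies in the unit cube and is the only solution that vanishes outside its support.

Finally, let $\mathcal J$ consist of the coordinates $y^+_{i^*,a}$ for $a\in\mathcal S_{i^*}$. Then $\Lambda\mathbf v^p(\mathcal J)=|w_{i^*}|/p$. This has denominator $p$, since $0<|w_{i^*}|\le W<p$. $\square$

**Remark 1.** Step 1 applies to every integer $p$ with $|p|\le2W$, prime or not. Appending the row $\mathbf d^p$ to $\mathbf B$ gives determinant $\pm p$. Take $M=1$, apply Lemma 1, pad with an identity block, and swap two rows if needed. It follows that, for large $k$, every integer of absolute value at most $(c\sqrt k)^k$ is the determinant of a 0-1 matrix of order $k$. This may be compared with the range $\Omega(2^k/k)$ of Shah (2022) and with Hadamard's upper bound.

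### 3.4. The Worst Case

Let $D(n,k,M)$ be the largest value of $\operatorname{bin}(\mathcal U)$ under Assumption 1. The preceding propositions give our main result.

**Theorem 1.** *Let $n\ge k$ and $R=\min\{n/k,M\sqrt k\}$.*

*1) For all $M$, $D(n,k,M)\le(CR)^k\,n\log(2nM)$.*

*2) If $M\le2^{\sqrt k}$, then $D(n,k,M)\ge(cR)^k$. For $M=1$, unit budgets suffice for this bound.*

*3) For all $M$, $D(n,k,M)\ge R^{(1-o(1))k}$, where $o(1)$ tends to zero uniformly as $R\to\infty$.*

*4) For fixed $k$ and $M\ge n$, $D(n,k,M)$ is $\Omega(n^k/\log n)$ and $O(n^k\log M)$.*

*Proof of Theorem 1.* Part 1) and the upper bound in 4) follow from Proposition 1.

Part 2) follows from Propositions 3 and 6 when $k$ is large and $R\ge3$. In the remaining cases $R$ is bounded by an absolute constant. For small $c$ the claim then asks only for $\operatorname{bin}(\mathcal U)\ge1$, which a simplex satisfies.

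Now let $L=\min\{\lfloor n/k\rfloor,M\}$. When $L\ge3$, Propositions 3 and 4 give
$$D(n,k,M)\ge cL^k/(k\log L).\tag{7}$$
This proves the lower bound in 4). For 3), part 2) allows us to assume $M>2^{\sqrt k}$. Then $\sqrt k<\log M$, so $R\le\max\{2L,L\log L\}$. Hence $L\ge R^{1-o(1)}$, and (7) gives the claim. $\square$

We next return to compactness, measured by the number of inequalities.

**Corollary 1.** *Let $k=k(n)\le n$.*

*1) All sets with $k$ budgets and integer weights between $0$ and $n$ have size $n^{O(1)}$ if and only if $k=O(1)$.*

*2) All sets with $k$ unit budgets have size $n^{O(1)}$ if and only if $k=O(\log n/\log\log n)$.*

*3) Some sets with at most $n$ unit budgets have $\operatorname{size}(\mathcal U)\ge\operatorname{bin}(\mathcal U)\ge2^{\Omega(n)}$.*

*Proof.* Proposition 2 gives sufficiency in 1) and 2). For necessity, use only $k'=\min\{k,\lfloor\sqrt n\rfloor\}$ distinct budgets, and recall (1). If $k$ is unbounded, then (7) with $L\ge\lfloor\sqrt n\rfloor$ is not polynomially bounded. For unit budgets, Theorem 1 gives $(c\sqrt{k'})^{k'}$, which is polynomially bounded only if $k\log k=O(\log n)$.

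For 3), take $k=\lfloor\varepsilon n\rfloor$ with a fixed $\varepsilon>0$ small enough that $cR\ge2$ for large $n$. $\square$

## 4. Examples and Applications

In this section we return to the inventory-transportation setting of Simchi-Levi et al. (2019).

### 4.1. The Central Limit Uncertainty Set

Their experiments use the set
$$\mathcal U_{\beta,\gamma}=\{\boldsymbol\zeta\in[-1,1]^n:\|\boldsymbol\zeta\|_1\le\beta,\ \mathbf 1^T\boldsymbol\zeta\le\gamma\},$$
where $\beta$ and $\gamma$ are typically irrational. This set turns out to be a weighted Minkowski sum of at most three images of 0-1 polytopes. The proof uses systematic sampling (Madow 1949).

**Theorem 2.** *For all real $\beta,\gamma\ge0$, the set $\mathcal U_{\beta,\gamma}$ has a 0-1 representation with at most $6n$ variables, $12n+3$ inequalities and three equations.*

*Proof of Theorem 2.* We may assume $\beta\le n$. Put $\alpha=(\beta+\gamma)/2$ and
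$$\mathcal W(\alpha,\beta)=\{\mathbf z=(\mathbf z^+,\mathbf z^-)\in[0,1]^{2n}:\mathbf 1^T\mathbf z^+\le\alpha,\ \mathbf 1^T\mathbf z=\beta\}.$$
The map $\mathbf z\mapsto\mathbf z^+-\mathbf z^-$ sends this set into $\mathcal U_{\beta,\gamma}$. To see that it is onto, take $\boldsymbol\zeta\in\mathcal U_{\beta,\gamma}$ and set
$$z_j^\pm=\max\{\pm\zeta_j,0\}+t(1-|\zeta_j|).$$
As $t$ goes from $0$ to $1/2$, the total $\mathbf 1^T\mathbf z$ goes from $\|\boldsymbol\zeta\|_1$ to $n$. At some $t$ it equals $\beta$, and then $\mathbf 1^T\mathbf z^+=(\beta+\mathbf 1^T\boldsymbol\zeta)/2\le\alpha$.

Let $\theta$ be uniform on $[0,1)$. The pair $(\lfloor\alpha+\theta\rfloor,\lfloor\beta+\theta\rfloor)$ has mean $(\alpha,\beta)$. It takes at most three values $(\alpha_i,\beta_i)$, with probabilities $\lambda_i>0$. We claim that
$$\mathcal W(\alpha,\beta)=\sum_i\lambda_i\,\mathcal W(\alpha_i,\beta_i).\tag{8}$$

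Averaging the constraints shows that the right side is contained in the left. Conversely, let $\mathbf z\in\mathcal W(\alpha,\beta)$ have prefix sums $Z_0=0,Z_1,\dots,Z_{2n}$. Define
$$z_j^\theta=\lfloor Z_j+\theta\rfloor-\lfloor Z_{j-1}+\theta\rfloor.$$
The vector $\mathbf z^\theta$ is binary and has mean $\mathbf z$. By telescoping, it lies in $\mathcal W(\lfloor\alpha+\theta\rfloor,\lfloor\beta+\theta\rfloor)$. Conditioning on the value of the pair proves (8).

For integer parameters, the same rounding shows that $\mathcal W(\alpha_i,\beta_i)$ is a 0-1 polytope. Take $\mathcal Q=\prod_i\mathcal W(\alpha_i,\beta_i)$, with the map $\sum_i\lambda_i(\mathbf z^{i,+}-\mathbf z^{i,-})$. $\square$

Thus separation methods for 0-1 uncertainty sets apply exactly to those test instances, at linear size. We make no claim about their relative running time.

### 4.2. Joint Inventory-Transportation Problem

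Theorem 1 leaves a possible way around the lower bound. A given network may not depend on every vertex of $\mathcal U$, so another binary model could still give the correct worst-case costs. We now rule this out in the worst case.

A *pure binary formulation* of the separation problem with $D$ variables consists of real affine functions $h_0,\dots,h_D$ and arbitrary sets $\mathcal Z(\mathbf x)\subseteq\{0,1\}^D$ such that, for all first-stage decisions $\mathbf x$,
$$F(\mathbf x)=\max_{\mathbf z\in\mathcal Z(\mathbf x)}\Big\{h_0(\mathbf x)+\sum_{i=1}^Dh_i(\mathbf x)z_i\Big\}.\tag{9}$$

Consider $n$ stores, where store $j$ has demand $\zeta_j$. A local warehouse holds $x_j\in[0,1]$ and ships to store $j$ at unit cost $f_j\ge0$. A central warehouse holds $n$ units and ships to store $j$ at unit cost $f_j+K$, with $K>0$. Whenever the demand can be met,
$$\Pi(\mathbf x,\boldsymbol\zeta)=\sum_{j=1}^n\big(f_j\zeta_j+K\max\{\zeta_j-x_j,0\}\big).\tag{10}$$

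**Theorem 3.** *Let $k$ be sufficiently large, $n\ge3k$ and $R=\min\{n/k,\sqrt k\}$. There is an instance of (10) with $k$ unit budgets, and with integer costs of $O(k\log k+\log n)$ bits, for which the following hold.*

*1) Every pure binary formulation has $D+1\ge(cR)^k/(n+1)$.*

*2) Every polytope $\mathcal U'$ that gives the same worst-case cost as $\mathcal U$ for all $\mathbf x\in[0,1]^n$ has $\operatorname{bin}(\mathcal U')+1\ge(cR)^k/(n+1)^2$.*

*For a suitable $k=\Theta(n)$, both bounds are $2^{\Omega(n)}$.*

*Proof of Theorem 3.* Take the unit-budget system of Proposition 6, with no zero column, and its data $\mathcal P,\mathcal J,\Lambda,\mathbf v^p$. Set
$$K=\lceil nH\rceil+1,\qquad f_j=K(\mathbf 1^T\mathbf A_j-1)+\begin{cases}1&\text{if }j\in\mathcal J,\\0&\text{otherwise.}\end{cases}$$
Let $\mathbf x^p$ be the indicator vector of the zero coordinates of $\mathbf v^p$. For $\boldsymbol\zeta\in\mathcal U$, equation (10) becomes
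$$\Pi(\mathbf x^p,\boldsymbol\zeta)=K\big[\mathbf 1^T\mathbf A\boldsymbol\zeta-(\mathbf x^p)^T\boldsymbol\zeta\big]+\boldsymbol\zeta(\mathcal J).$$

The bracket is at most $k$, with equality only at $\mathbf v^p$. The coordinates of any vertex have a common denominator of at most $H$. So at every other vertex the bracket is at most $k-1/H$. Since $K/H>n\ge\boldsymbol\zeta(\mathcal J)$, we obtain
$$F(\mathbf x^p)=Kk+\mathbf v^p(\mathcal J).$$
Hence $\Lambda F(\mathbf x^p)$ has denominator $p$.

Because $\mathbf x^p$ is binary, (9) expresses $F(\mathbf x^p)$ as a subset sum of the $(n+1)(D+1)$ coefficients of $h_0,\dots,h_D$. Multiplying these coefficients by $\Lambda$ and applying Proposition 3 proves 1).

For 2), let $(\mathcal Q,\pi)$ represent $\mathcal U'$ with $D'$ variables. The worst-case costs are finite, so (10) holds on $\mathcal U'$. By convexity,
$$F(\mathbf x)=\max_{\mathbf z\in\mathcal Q\cap\{0,1\}^{D'},\ \mathbf s\in\{0,1\}^n}\ \sum_j\big(f_j\pi_j(\mathbf z)+Ks_j(\pi_j(\mathbf z)-x_j)\big).$$
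Treating each product $s_jz_i$ as a binary variable gives a formulation (9) with $D+1=(n+1)(D'+1)$. Now apply 1). The final claim follows as in Corollary 1. $\square$

On these instances, the MILP of Simchi-Levi et al. (2019, Proposition 4) has polynomial size and an objective that is affine in $\mathbf x$. Its continuous variables therefore save an exponential factor.

## 5. Conclusion

In this paper, we determine the worst-case growth of exact 0-1 representations of budget uncertainty sets. The two-budget set of Simchi-Levi et al. (2019) has a representation of linear size. As budgets are added, the number of binary variables can grow nearly as fast as the number of bases or the Hadamard bound, whichever is smaller. This happens even when all the data are zeros and ones.

Our lower bounds concern exact representations, and they are not running time bounds. Rounding down to a dyadic grid approximates any budget set within $\varepsilon$ in each coordinate, using $n\lceil\log(1/\varepsilon)\rceil$ binary variables. We do not know whether such an approximation can always come from a 0-1 polytope with few facets. For unit budgets with $k^{3/2}\le n\le k^{O(1)}$, we also leave open where the worst-case number of facets lies between $k^{(1/2-o(1))k}$ and $k^{(3/2+o(1))k}$.

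## Appendix

### A. Proof of Proposition 5

We choose rows one at a time. Each new row is far from the span of the earlier ones, and it keeps the maximal minors coprime. To handle all primes at once, we expose one nonzero integer and then consider only its prime factors. This device is familiar from work on random integer matrices; see Nguyen and Wood (2022).

*Setup.* Put $s=m-\lceil m^{1/3}\rceil$ and $r_0=\lceil\log^2m\rceil$. For $r=s,s-1,\dots,2$ we choose a row in $\{0,\dots,T\}^s$, where $T=M$ if $r>r_0$ and $T=m^3$ otherwise.

We maintain the following invariant. Before step $r$, the $s-r$ earlier rows form a basis of the kernel of a surjective homomorphism $\boldsymbol\Phi:\mathbb Z^s\to\mathbb Z^r$. Initially $\boldsymbol\Phi$ is the identity. If the new row $\mathbf x$ has $\boldsymbol\Phi\mathbf x$ primitive, the invariant persists, because $\mathbb Z^r/\mathbb Z\boldsymbol\Phi\mathbf x\cong\mathbb Z^{r-1}$.

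Complete the earlier rows to a unimodular matrix by adding preimages of the unit vectors. Then $\boldsymbol\Phi^T$ forms the last $r$ columns of the inverse. By Jacobi's complementary minor identity, the maximal minors of $\boldsymbol\Phi$ equal, up to sign, those of the matrix of earlier rows. They are thus at most
$$V=(\sqrt m\,\max\{M,m^3\})^m$$
in absolute value. For large $m$ we have $\log(sTV)\le m^2$.

*Divisibility estimates.* Draw $\mathbf x$ uniformly from $\{0,\dots,T\}^s$. For a prime $p$, the largest probability that one coordinate falls in a given residue class is
$$\rho_p=\frac{\lceil(T+1)/p\rceil}{T+1}\le\frac23.$$
Since $\boldsymbol\Phi$ is onto, it has $r$ columns that are invertible modulo $p$. Conditioning on the other coordinates gives
$$\Pr[\boldsymbol\Phi\mathbf x\equiv\mathbf 0\bmod p]\le\rho_p^{\,r}.\tag{11}$$

Next, let $\mathcal R$ be any nonempty set of primes with $\rho_p\le\rho\le1$ for all $p\in\mathcal R$. We claim that
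$$\Pr[\boldsymbol\Phi\mathbf x\equiv\mathbf 0\bmod p\text{ for some }p\in\mathcal R]\le3m^2\rho^{\lfloor r/2\rfloor}.\tag{12}$$
Choose a set $\mathcal J$ of $r$ columns with $\delta=\det\boldsymbol\Phi_{\mathcal J}\ne0$. At most $m^2$ primes divide $\delta$. By (11), those in $\mathcal R$ contribute at most $m^2\rho^r$.

For the other primes, consider the entries of $\operatorname{adj}(\boldsymbol\Phi_{\mathcal J})\boldsymbol\Phi\mathbf x$. They have the form
$$\psi_j=\delta x_j+\sum_{i\notin\mathcal J}a_{ji}x_i\qquad(j\in\mathcal J),$$
with $|a_{ji}|\le V$ by Cramer's rule. A prime that divides $\boldsymbol\Phi\mathbf x$ divides every $\psi_j$. Condition on the coordinates outside $\mathcal J$, so that the $\psi_j$ are independent, and expose $\lfloor r/2\rfloor$ of them.

They all vanish with probability at most $(T+1)^{-\lfloor r/2\rfloor}\le\rho^{\lfloor r/2\rfloor}$. Otherwise, the first nonzero one has at most $\log(sTV)\le m^2$ prime factors. Each such factor that lies in $\mathcal R$ and does not divide $\delta$ divides all the unexposed $\psi_j$ with probability at most $\rho^{\lfloor r/2\rfloor}$. Adding the three contributions proves (12).

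*Choice of a row.* Let $\Delta$ be the Euclidean distance from $\mathbf x$ to the span of the earlier rows. This span has codimension $r$.

Suppose $r>r_0$. Then $\mathbb E\Delta^2\ge r\operatorname{Var}(x_1)\ge rM^2/12$, while $\Delta^2\le mM^2$ always. Hence
$$\Pr[\Delta^2\ge rM^2/24]\ge1/(24m).$$
By (12), applied to all primes with $\rho=2/3$, the vector $\boldsymbol\Phi\mathbf x$ fails to be primitive with probability $o(1/m)$. So we can choose a row with $\boldsymbol\Phi\mathbf x$ primitive and $\Delta\ge M\sqrt{r/24}$.

Suppose $2\le r\le r_0$, so that $T=m^3$. By (11), the primes up to $T$ spoil primitivity with probability at most
$$\sum_{p\le T}(1/p+1/T)^2\le\pi^2/6-1+o(1)<0.7.$$
By (12) with $\rho=1/(T+1)$, the larger primes contribute $o(1)$.

A unit vector orthogonal to the span has an entry of absolute value at least $1/\sqrt m$. Conditioning on all the other coordinates gives $\Pr[\Delta<1]\le(2\sqrt m+1)/(T+1)=o(1)$. So we can choose a row with $\boldsymbol\Phi\mathbf x$ primitive and $\Delta\ge1$.

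*The final matrix.* After the last step, $\boldsymbol\Phi$ is a primitive row vector whose entries are, up to sign, the maximal minors of the $s-1$ chosen rows. By the Cauchy–Binet formula, its norm is the volume spanned by these rows, which is the product of the distances $\Delta$. For large $m$, this norm is at least
$$\Big(\frac M{\sqrt{24}}\Big)^{s-r_0}\sqrt{(s-r_0)!}\ \ge\ \Big(\frac{M\sqrt m}{12}\Big)^{s-r_0}\ \ge\ \Big(\frac{M\sqrt m}{13}\Big)^m.$$
Here we used $s-r_0\ge m-2m^{1/3}\ge m/2$ and $(M\sqrt m)^{2m^{1/3}}=2^{o(m)}$.

Only the last $r_0-1$ rows can have entries above $M$. Apply Lemma 1 to each of them. This adds $O(\log^3m)\le m-s$ rows and equally many columns. Pad with an identity block to reach $m$ columns, and call the result $\mathbf B$.

The minors obtained by deleting an original column are unchanged up to sign. Therefore the vector of signed maximal minors of $\mathbf B$ is still primitive, and its norm has not decreased. $\square$
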